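# Limits of Reducing DNF Queries to Marginal Inference: Randomness and Oracle Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Dworkin, Kearns and Xia gave a randomized reduction from approximating the probability of a $k$-term DNF to marginal inference. We study how far such a reduction can be improved if it must work for every distribution. Deterministic reductions need $2^{\Omega(\sqrt k)}$ adaptive calls to an exact marginal oracle for a constant-factor approximation, even on a monotone read-once 2-DNF. This is tight. With polynomially many calls, they improve on the union bound by a factor of at most $O(\log^2 k)$. If the reduction may read a circuit that computes marginals to small inverse-polynomial relative error, it can be derandomized if and only if promise-P = promise-BPP. Derandomizing it for exact circuits would imply $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$. With randomness, $O(k\alpha^{-2}\log 2w)$ calls give relative error $\alpha$ for terms of length at most $w$. Already for $w=2$, this is optimal up to factors polylogarithmic in $k/\alpha$, provided $k$ is large and $2^{-c\sqrt k}\le\alpha\le 1/100$ for a constant $c>0$.

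## 1 Introduction

Most inference algorithms for graphical models compute marginals, that is, probabilities of conjunctions of literals. Dworkin, Kearns and Xia (2014) showed that any such algorithm can also approximate the probability of a formula in disjunctive normal form (DNF). Their reduction, Generalized KLM, extends the sampling method of Karp, Luby and Madras (1989). For $k$ terms over $n$ variables, it reaches relative error $\alpha$ with constant confidence using $O(nk/\alpha^2)$ marginal computations.

The reduction has two costs. It calls the inference algorithm many times, and it is randomized even when that algorithm is deterministic and exact. In this work we ask how much of each cost is necessary.

All our lower bounds use the formula
$$F_k=(u_1\wedge v_1)\vee\dots\vee(u_k\wedge v_k).$$
In the portfolio example of Dworkin et al., this is the event that one of $k$ disjoint two-asset portfolios fails. Under a product distribution its probability has a closed form. Under any distribution, the union bound uses $k$ marginals and overestimates by a factor of at most $k$. An auditor who wants a better bound that holds with certainty might hope to get one by computing more marginals.

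We first show that this hope fails in the worst case. A deterministic algorithm that adaptively computes $q\ge k$ exact marginals cannot guarantee a factor better than $\Omega(k/\log^2q)$. The proof encodes a long bit string in a distribution so that the probability of $F_k$ gives the average of the bits, while each marginal depends on only $O(\log k)$ of them.

The same encoding shows that randomized reductions need nearly $k/\alpha^2$ calls, unless $\alpha$ is exponentially small in $\sqrt k$. We nearly match this by replacing the factor $n$ in Generalized KLM with the logarithm of the term length.

Our last results let the reduction read the code of the inference algorithm. If that code has small inverse-polynomial relative error, derandomizing the reduction is equivalent to derandomizing all of promise-BPP. For exact code we prove a weaker consequence, which still implies circuit lower bounds.

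The hard distributions are specially constructed. Our results limit general reductions, and do not rule out better algorithms for particular classes such as polytrees.

| Access to marginals | Randomized | Deterministic |
|---|---|---|
| Exact oracle | $O(k\alpha^{-2}\log 2w)$ calls (Theorem 3), nearly optimal for $\alpha$ in the range of Theorem 4 | $2^{\Theta(\sqrt k)}$ calls for factor 2 (Theorem 2) |
| Circuit with small inverse-polynomial error | polynomial time | polynomial time iff prP = prBPP (Theorem 5) |
| Exact circuit | polynomial time | polynomial time implies $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ (Theorem 6) |

Table 1: Approximating a DNF with $k$ terms of length at most $w$. Randomized polynomial time and the $2^{O(\sqrt k)}$ upper bound were known.

### 1.1 Related Work

The closest work concerns approximate inclusion-exclusion (Linial and Nisan, 1990), in which one estimates a union from the sizes of intersections. Gao and Gao (2026) proved that $2^{\Theta(\sqrt k)}$ intersection queries are needed even with adaptivity and randomness, and found the trade-off for larger approximation factors. A marginal oracle is stronger, since it can also fix literals that falsify any number of terms. For randomized algorithms it is exponentially stronger, by Generalized KLM. We show that for deterministic algorithms it gives no improvement in the order of the exponent.

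Our adversary follows the dilution argument of Linial and Nisan, in the adaptive form given by Gao and Gao (Section 1.4). The new ingredient is to make the *way each term fails* encode information, so that negated literals are as selective as intersections. The encoding resembles the pattern matrices of Sherstov (2011). Lemma 1 is a known dual polynomial for OR (Špalek, 2008; Bun and Thaler, 2015). Chattopadhyay et al. (2025) study approximation by sparse combinations of conjunctions, which corresponds to nonadaptive deterministic reductions.

Bringmann et al. (2024) proved an $\Omega(k/\alpha^2)$ bound for estimating a union of unknown sets from size, sampling and membership queries. Their model has no intersection or marginal queries. Theorem 4 loses logarithmic factors, but holds for a known formula with all marginals available exactly. Our upper bound uses the self-adjusting estimator of Karp et al. (1989) and lazy sampling, which Burkhardt et al. (2026) use for product distributions. We add a binary search on marginals.

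Under the uniform distribution, DNF probabilities have deterministic quasi-polynomial approximation algorithms (Luby and Veličković, 1996; Gopalan et al., 2013). We know of no earlier promise-BPP-hardness result for DNF queries under distributions with tractable marginals.

## 2 Preliminaries

Let $P$ be a distribution on $\{0,1\}^n$, and let $F=T_1\vee\dots\vee T_k$ be a DNF whose terms have at most $w\le n$ literals. We write $P(F)$ for the probability that $F$ holds. A *marginal* is a value $P(Q)$, where $Q$ is a conjunction of literals. An *$\epsilon$-oracle* returns a number in $[(1-\epsilon)P(Q),(1+\epsilon)P(Q)]$ on input $Q$. It is *exact* if $\epsilon=0$.

In Sections 4 and 5, a *reduction* knows $F$, calls the oracle adaptively, and must work for every $P$. We count calls in the worst case and allow unlimited computation. A deterministic reduction has *ratio* $\rho$ if its output always lies in $[P(F),\rho P(F)]$.

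In $F_k$, we call $(u_j,v_j)$ a *pair*. Thus $F_k$ holds exactly when some pair has the value $11$. Logarithms are to base two. Proofs of all lemmas are in the appendix.

## 3 General Construction

Our first result provides many pairs of distributions. The formula $F_k$ distinguishes the two members of every pair, but any one marginal distinguishes very few.

**Theorem 1.** *Let $s\ge1$, $g\ge14$ and $k\ge50gs^2$ be integers, and let $L=5\log(4k)+2$. There are a number $\eta\le7/g$ and distributions $P_{x,b}$ on $\{0,1\}^{2k}$, for $x\in\{0,1\}^s$ and $b\in\{0,1\}$, with the following properties.*

*(a) For every $x$, $P_{x,0}(F_k)=\eta$ and $P_{x,1}(F_k)=1$.*

*(b) For every conjunction $Q$, the set $R(Q)=\{x:P_{x,0}(Q)\ne P_{x,1}(Q)\}$ has at most $L$ elements.*

*(c) A description of the distributions can be built deterministically in time $k^{O(s)}$. From it, $\eta$ and any $P_{x,b}(Q)$ can be computed exactly in time $\mathrm{poly}(k,2^s)$.*

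Set $d=5s$ and $m=gd^2$, so that $2m\le k$. The construction has two ingredients.

**Indistinguishable Subsets** The first is a pair of random sets that look the same on few coordinates.

**Lemma 1.** *There are distributions $\mu_0,\mu_1$ on sets $Z\subseteq[m]$ such that $\mu_0(Z\ne\emptyset)\le7/g$, $\mu_1(Z\neq\emptyset)=1$, and $Z\cap I$ has the same law under both whenever $|I|\le d$. Under either, the probability that $Z$ contains one given set and avoids another can be computed exactly in time $\mathrm{poly}(m)$.*

**Codewords** Group the first $2m$ pairs into $m$ *cells* of two pairs each. A *symbol* marks one pair of a cell as active, and gives each of the two pairs a default value in $\{01,10\}$. There are eight symbols, and each defines two states of the cell. In the *low* state, both pairs take their default values. In the *high* state, the active pair is $11$ and the other takes its default value.

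A symbol *admits* a literal of its cell if at least one of the two states satisfies it. A *word* assigns a symbol to every cell. A *probe* is a set of $d$ literals from distinct cells, and a word admits a probe if it admits all its literals.

**Lemma 2.** *In deterministic time $k^{O(s)}$ one can find words $W_x$, $x\in\{0,1\}^s$, such that each probe is admitted by $W_x$ for at most $L$ values of $x$.*

*Proof of Theorem 1.* To sample from $P_{x,b}$, draw $Z\sim\mu_b$. Using the symbols of $W_x$, put the cells in $Z$ in their high states and the other cells in their low states. Set all variables outside the cells to zero.

The formula $F_k$ holds exactly when $Z\ne\emptyset$. This proves (a), with $\eta=\mu_0(Z\ne\emptyset)$.

For (b), suppose first that $Q$ has literals in at most $d$ cells. For each $x$, its truth depends only on the restriction of $Z$ to those cells, so $R(Q)$ is empty by Lemma 1. Otherwise $Q$ contains a probe. If $W_x$ does not admit that probe, then $P_{x,0}(Q)=P_{x,1}(Q)=0$. Hence $|R(Q)|\le L$ by Lemma 2.

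For (c), fix $x$. In each cell, $Q$ allows both states, one state, or neither. So $Q$ is either impossible or equivalent to requiring that $Z$ contain one set and avoid another. The two lemmas give the time bounds. □

For a string $\mathbf b=(b_x)$ of $2^s$ bits with average $\bar b$, define $P^{\mathbf b}=2^{-s}\sum_xP_{x,b_x}$. Then
$$P^{\mathbf b}(F_k)=\eta+(1-\eta)\bar b,\tag{1}$$
while $P^{\mathbf b}(Q)$ is determined by the at most $L$ bits indexed by $R(Q)$. The set $R(Q)$ does not depend on $\mathbf b$. In the next two sections we use this to turn a reduction into an algorithm that estimates $\bar b$ from few bits.

## 4 Deterministic Reductions

A deterministic algorithm cannot estimate an average without reading a large fraction of the bits. This gives the following bound.

**Theorem 2.** *Let $k\ge2$ and $q\ge1$. A deterministic reduction for $F_k$ that makes at most $q$ calls to an exact oracle has ratio*
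$$\rho=\Omega\!\left(\frac{k}{\log^2(k+q)}\right).$$
*In particular, any constant ratio requires $2^{\Omega(\sqrt k)}$ calls.*

*Proof.* Let $s=\lceil\log(2qL)\rceil=O(\log(k+q))$ and $g=\lfloor k/(50s^2)\rfloor$. If $g<14$, the claim follows from $\rho\ge1$. Otherwise apply Theorem 1 and run the reduction on $P^{\mathbf 0}$. Its output $E$ is at most $\rho\eta\le7\rho/g$.

Let $R$ be the union of the sets $R(Q)$ over the calls in this run. Then $|R|\le qL\le2^{s-1}$. Let $\mathbf b$ be zero on $R$ and one elsewhere. By induction on the calls, the reduction behaves identically on $P^{\mathbf b}$, so it again outputs $E$. By (1), $E\ge P^{\mathbf b}(F_k)\ge1/2$. Therefore $\rho\ge g/14$. □

The trade-off is tight. For every $\rho\ge2$, there is a polynomial with $\mathrm{poly}(k)\,2^{O(\sqrt{k/\rho})}$ monomials that vanishes at $0$ and takes values in $[1,\rho]$ on the rest of $\{0,1\}^k$ (Gao and Gao, 2026, proof of Theorem 6.1). Evaluate it on the indicators of $T_1,\dots,T_k$ and take expectations. Each monomial becomes one marginal, which gives ratio $\rho$ for every $k$-term DNF.

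Theorem 2 also implies that a randomized reduction with polynomially many calls, constant approximation factor and success probability $2/3$ needs $\Omega(\sqrt k)$ random bits. Otherwise, taking the median over all random strings would contradict the theorem.

## 5 Randomized Reductions

Generalized KLM spends up to $n$ calls generating each assignment. We instead reveal only as much of the assignment as is needed to test terms.

**Test Subroutine** We maintain a conjunction $G$ such that, given everything revealed so far, the assignment $y$ has law $P(\cdot\mid G)$. To test a term $\ell_1\wedge\dots\wedge\ell_a$, consider the nonincreasing sequence
$$\pi_t=P(G\wedge\ell_1\wedge\dots\wedge\ell_t)/P(G),\qquad t=0,\dots,a.$$
Draw $U$ uniformly from $[0,1)$, and find the largest $t$ with $\pi_t>U$ by binary search. This takes $O(\log2w)$ calls. The result has the same law as the length of the longest prefix of the term that $y$ satisfies. If $t=a$, the test succeeds. Otherwise it fails, and we add $\ell_1,\dots,\ell_t,\neg\ell_{t+1}$ to $G$, which preserves the invariant.

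**Estimator** Compute $D=\sum_iP(T_i)$, and return zero if $D=0$. A *trial* chooses $i$ with probability $P(T_i)/D$, sets $G=T_i$, and tests independent uniformly random terms until one succeeds. Run trials until $H=\lceil1000k/\alpha^2\rceil$ tests have been made in total. If $N$ trials were completed, return $HD/(k\max\{N,1\})$.

**Theorem 3.** *For $\alpha\in(0,1)$ and $\delta\in(0,1/2)$, there is a polynomial-time randomized reduction that estimates $P(F)$ within a factor $1\pm\alpha$ with probability at least $1-\delta$, using*
$$O\big(k\alpha^{-2}\log(2w)\log(1/\delta)\big)$$
*calls to an $\epsilon$-oracle, provided $\epsilon\le\alpha^2/(10^6kw)$.*

*Proof.* First suppose the oracle is exact. Let $c(y)$ be the number of terms that $y$ satisfies. A trial has assignment $y$ with probability $P(y)c(y)/D$. Given $y$, its number of tests $\tau$ is geometric with mean $k/c(y)\le k$. Hence
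$$\kappa:=\mathrm E[\tau]=kP(F)/D\le k,\qquad \mathrm E[\tau^2]\le2k\kappa.$$

Let $\nu=H/\kappa\ge1000/\alpha^2$. The output is $P(F)\nu/N$ when $N\ge1$, so it suffices that $N$ lie between $N_-=\lceil(1-\alpha/2)\nu\rceil$ and $N_+=\lfloor(1+\alpha/2)\nu\rfloor$. We have $N_-\le(1-\alpha/4)\nu$ and $N_+\ge(1+\alpha/4)\nu$.

Consider an infinite sequence of independent trials. If $N\notin[N_-,N_+]$, the total length of the first $N_-$ or the first $N_+$ trials differs from its mean by at least $\alpha H/4$. Each total has variance at most $2k\kappa\cdot\frac32\nu=3kH$. By Chebyshev's inequality, the failure probability is at most $96k/(\alpha^2H)<0.1$.

With an $\epsilon$-oracle, run the estimator with $\alpha/2$ in place of $\alpha$, so that $H\le4001k/\alpha^2$. Couple this run to the exact one. Each $\pi_t$ changes by at most $3\epsilon$, so a test can differ only if $U$ is within $3\epsilon$ of one of $\pi_1,\dots,\pi_a$. The law of $i$ changes by at most $3\epsilon$ in total variation. The runs therefore diverge with probability at most $H(6w+3)\epsilon<0.04$. If they do not diverge, their outputs differ only through $D$, by a factor $1\pm\epsilon$.

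Making the random choices with finite precision adds at most $0.01$ to the failure probability. The median of $O(\log(1/\delta))$ runs has the required confidence. □

One might hope to separate the two costs and use about $k+1/\alpha^2$ calls. The next theorem rules this out.

**Theorem 4.** *Let $0<\alpha\le1/100$ and $k\ge700\lceil\log(k/\alpha^2)\rceil^2$. A randomized reduction that estimates $P(F_k)$ within a factor $1\pm\alpha$ with probability at least $2/3$ must make*
$$\Omega\!\left(\frac{k}{\alpha^2\,\log k\,\log^2(k/\alpha)}\right)$$
*calls, even to an exact oracle.*

*Proof.* Apply Theorem 1 with $s=\lceil\log(k/\alpha^2)\rceil$ and $g=\lfloor k/(50s^2)\rfloor\ge14$. Let $p_0=1/g$ and $p_1=(1+50\alpha)/g$. Under hypothesis $i\in\{0,1\}$, the bits of $\mathbf b$ are independent with mean $p_i$. Since $2^s\ge50gs^2/\alpha^2$, Chebyshev's inequality gives
$$\Pr\big[|\bar b-p_i|>\alpha/g\big]\le\frac{2g}{2^s\alpha^2}\le\frac1{100}.$$

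Let $a_i=\eta+(1-\eta)p_i$. Then $a_i\le8.5/g$ and $a_1-a_0\ge25\alpha/g$. Suppose $|\bar b-p_i|\le\alpha/g$ and the reduction succeeds on $P^{\mathbf b}$. By (1), its output is then within $10\alpha/g$ of $a_i$. So under either hypothesis, the output identifies $i$ with probability at least $0.65$.

A reduction with $q$ calls can be simulated by adaptively reading at most $qL$ bits of $\mathbf b$. By the chain rule, the KL divergence between the laws of the two transcripts is at most
$$qL\,\frac{(p_1-p_0)^2}{p_0(1-p_0)}=O(qL\alpha^2/g).$$
Their total variation distance is at least $0.3$, so Pinsker's inequality gives $q=\Omega(g/(\alpha^2L))$. □

## 6 Reductions That Read the Inference Algorithm

Theorem 2 treats inference as an oracle. A reduction that can inspect the inference algorithm might do better. We show that derandomizing even such a reduction would have strong consequences.

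### 6.1 Preliminaries

An *$\epsilon$-marginal circuit* for $P$ is a Boolean circuit that implements an $\epsilon$-oracle for $P$, with rational outputs. For an integer $c\ge1$, the problem $\mathrm{DNF}_c$ takes a DNF $F$, a number $\alpha\in(0,1)$, and a circuit promised to be an $\epsilon$-marginal circuit for a distribution $P$, where
$$\epsilon=(\alpha/(2nk))^c.$$
The task is to estimate $P(F)$ within a factor $1\pm\alpha$. An algorithm is *efficient* if it runs in time polynomial in the input length and $1/\alpha$. Letting $c$ be any constant allows the reduction to demand whatever inverse-polynomial accuracy it needs.

The *circuit acceptance probability problem* (CAPP) is to estimate $\Pr_x[C(x)=1]$ within $\pm1/10$, given a circuit $C$ with $r$ inputs. We use two known facts.

- CAPP has a deterministic polynomial-time algorithm if and only if the promise classes prP and prBPP are equal (see Vadhan, 2012, Chapter 2).
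- If CAPP can be solved deterministically in time $\mathrm{poly}(|C|)\,2^r/r^{\omega(1)}$, then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ (Williams, 2013).

It is tempting to set $b_x=C(x)$ in Section 3. Each marginal would then depend on few values of $C$. However, it would still be a sum over all $2^r$ codewords, which we cannot evaluate efficiently. The next two subsections avoid this sum in different ways.

### 6.2 Approximate Marginal Circuits

Here we use a linear code and only polynomially many sets $Z$, so that sums over $x$ reduce to linear algebra. Exact indistinguishability is lost. To compensate, we add assignments that satisfy many terms at once, which swamp the dependence of the marginals on $C$.

**Hiding Points among Lines** Let $\lambda\ge4r$ be a power of two, and let $J=\mathbb F_\lambda^4$. Consider three distributions on subsets of $J$: the point mass $e_\emptyset$ on the empty set, the uniform distribution $e_{\rm pt}$ on singletons, and the uniform distribution $e_{\rm line}$ on affine lines. Define
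$$\mu=\tfrac13(e_\emptyset+e_{\rm pt}+e_{\rm line}),\qquad\phi=\tfrac13(e_\emptyset-e_{\rm pt}).$$
The signed measure $\phi$ has total mass zero, and $|\phi|\le\mu$ pointwise.

**Lemma 3.** *Let $U,V\subseteq J$ be disjoint, with $|V|\le\lambda^3/2$. The event $\mathcal E=\{Z:U\subseteq Z,\ Z\cap V=\emptyset\}$ satisfies $|\phi(\mathcal E)|\le(2/\lambda)\,\mu(\mathcal E)$.*

**A Linear Code** For larger $V$, we recover $x$ up to a short list, using a small-bias code of Alon et al. (1992).

**Lemma 4.** *In time $\mathrm{poly}(\lambda)$ one can construct linear maps $h_j:\mathbb F_2^r\to\mathbb F_2$, $j\in J$, with the following property. If $|V|>\lambda^3/2$, then any prescribed values of $(h_j(x))_{j\in V}$ are attained by at most $4\lambda$ vectors $x$.*

**Theorem 5.** *If $\mathrm{prP}=\mathrm{prBPP}$, then $\mathrm{DNF}_c$ has an efficient deterministic algorithm for every $c\ge24$. Conversely, if $\mathrm{DNF}_c$ has an efficient deterministic algorithm for some $c\ge 1$, then $\mathrm{prP}=\mathrm{prBPP}$. The converse needs only the formulas $F_k$ and one constant $\alpha$ depending on $c$.*

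*Proof.* Suppose $\mathrm{prP}=\mathrm{prBPP}$ and $c\ge24$. Then $\epsilon$ is small enough to apply Theorem 3 with accuracy $\alpha/3$ and $\delta=1/10$. Call the resulting algorithm $A$. Let $\hat D$ be the sum of the reported term probabilities, and return zero if $\hat D=0$.

For each multiple $\theta$ of $\alpha\hat D/(4k)$ in $[0,2\hat D]$, use CAPP to estimate the probability that $A$ outputs at least $\theta$. Return the largest $\theta$ whose estimate is at least $1/2$. Every $\theta\le(1-\alpha/3)P(F)$ qualifies, and no $\theta>(1+\alpha/3)P(F)$ does. Since $\hat D/(2k)\le P(F)\le2\hat D$, the grid has spacing at most $\alpha P(F)/2$, and the answer is within $1\pm\alpha$.

For the converse, we reduce CAPP to $\mathrm{DNF}_c$. Let $t=10c$ and $\alpha=3^{-t}/10$. Given $C$, let $\lambda$ be the least power of two that is at least $4r$ and at least a sufficiently large constant depending on $c$. Index the $k=t\lambda^4$ pairs of $F_k$ by $(i,j)\in[t]\times J$. Define $P$ as follows.

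1. Draw $x\in\mathbb F_2^r$ uniformly.
2. Draw $(Z_1,\dots,Z_t)$ from $\mu^{\otimes t}+C(x)\,\phi^{\otimes t}$.
3. Set pair $(i,j)$ to $11$ if $j\in Z_i$, and to $(h_j(x),1-h_j(x))$ otherwise.

The measure in step 2 is nonnegative, has total mass one, and is supported on $\lambda^{O(t)}$ tuples. The formula fails exactly when every $Z_i$ is empty, so
$$1-P(F_k)=3^{-t}\big(1+\Pr_x[C(x)=1]\big).$$
A $1\pm\alpha$ estimate of $P(F_k)$ therefore solves CAPP for $C$.

It remains to compute the marginals of $P$ in deterministic polynomial time. Given $Q$, let $V_i$ be the set of $j$ such that $Q$ has a negated literal in pair $(i,j)$.

*Case 1: some $|V_i|>\lambda^3/2$.* If $Q$ holds, no pair $(i,j)$ with $j\in V_i$ equals $11$, and its negated literal prescribes $h_j(x)$. By Lemma 4, at most $4\lambda$ vectors $x$ can contribute to $P(Q)$. We list them by Gaussian elimination, evaluate $C$ on each, and sum over all tuples $(Z_1,\dots,Z_t)$. This gives $P(Q)$ exactly.

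*Case 2: every $|V_i|\le\lambda^3/2$.* Let $B$ be the distribution obtained by replacing $C$ with the zero function. We return $B(Q)$. For a fixed tuple $(Z_1,\dots,Z_t)$, the query is either false or a system of affine equations in $x$. Under $B$ the tuple is independent of $x$, so Gaussian elimination on each tuple computes $B(Q)$ exactly.

To bound the error, fix $x$. Let $U_i$ be the set of $j$ for which $(h_j(x),1-h_j(x))$ violates a literal of $Q$ in pair $(i,j)$. Then $Q$ holds exactly when $U_i\subseteq Z_i$ and $Z_i\cap V_i=\emptyset$ for all $i$. This event is either empty or a product of $t$ events covered by Lemma 3. Its $\phi^{\otimes t}$-measure is thus at most $(2/\lambda)^t$ times its $\mu^{\otimes t}$-measure in absolute value. Averaging over $x$ gives
$$|P(Q)-B(Q)|\le(2/\lambda)^tB(Q).$$
Since $(2/\lambda)^t\le1/2$, the relative error is at most $2(2/\lambda)^{10c}$. The permitted error is $(\alpha/(4t^2\lambda^8))^c$, which is larger once $\lambda$ exceeds a constant depending on $c$.

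Converting this procedure into a circuit completes the reduction. □

The sampling procedure for $P$ is a polynomial-size Bayesian network with hidden nodes, and the reduction can construct it. So the converse still holds if the algorithm also receives a graphical model for $P$.

### 6.3 Exact Marginal Circuits

For exact circuits we do not obtain an equivalence. We split the input of $C$ into pieces short enough to enumerate, and encode each piece using Theorem 1.

**Theorem 6.** *Suppose an efficient deterministic algorithm estimates $P(F_k)$ within a factor $1\pm\alpha$, given $k$, $\alpha$ and an exact marginal circuit for $P$. Then CAPP can be solved deterministically in time $2^{O(\sqrt r\log r)}\mathrm{poly}(|C|)$. In particular, $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.*

*Proof.* Pad the input of $C$ so that $r=s^2$ with $s\ge2$. Write $x=(x_1,\dots,x_s)$ with $x_i\in\{0,1\}^s$. Apply Theorem 1 with $g=14$ and $700s^2$ pairs. This takes time $2^{O(s\log s)}$, and gives $\eta\le1/2$ and $L=O(\log s)$.

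Take $s$ groups of $700s^2$ pairs, so $k=700s^3$. To sample from $P$, draw $x$ uniformly, and then draw bits $b_1,\dots,b_s$ uniformly subject to their parity being $C(x)$. Sample the groups independently, with group $i$ drawn from $P_{x_i,b_i}$.

Put $A_z=(P_{z,0}+P_{z,1})/2$ and $\Delta_z=(P_{z,0}-P_{z,1})/2$. For any events $Q_1,\dots,Q_s$ on the respective groups, expanding the parity constraint gives
$$P\Big(\bigwedge_iQ_i\Big)=\prod_{i=1}^s\Big(2^{-s}\sum_zA_z(Q_i)\Big)+2^{-r}\sum_x(-1)^{C(x)}\prod_{i=1}^s\Delta_{x_i}(Q_i).\tag2$$

When the $Q_i$ are conjunctions, the first term takes time $2^{O(s)}$ to compute. The second sum is supported on $R(Q_1)\times\dots\times R(Q_s)$. This set has at most $L^s$ elements, and each factor can be found by enumeration. We can therefore build an exact marginal circuit in time $2^{O(s\log s)}\mathrm{poly}(|C|)$.

Now let $Q_i$ be the event that no pair of group $i$ equals $11$. Then $A_z(Q_i)=\Delta_z(Q_i)=(1-\eta)/2\ge1/4$, and (2) becomes
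$$1-P(F_k)=2\Big(\frac{1-\eta}2\Big)^s\Pr_x[C(x)=0].$$
Running the assumed algorithm with $\alpha=4^{-s}/10$ solves CAPP in the stated time. Williams's theorem gives the last claim. □

## 7 Future Work

The main question left open is whether Theorem 5 holds for exact marginal circuits. Our proof would need a replacement for Lemma 3 with no error, under which sums over the code remain tractable. There is also a polylogarithmic gap between Theorems 3 and 4. Finally, it would be interesting to know whether the structure of trees or polytrees permits the deterministic approximation that marginal calls alone do not.

## Technical Appendix

**Proof of Lemma 1.** Let $S=\{0,1\}\cup\{gj^2:1\le j\le d\}$, a set of $d+2$ integers in $[0,m]$. For $t\in S$, let $\omega(t)$ be proportional to $\prod_{t'\in S\setminus\{t\}}(t-t')^{-1}$, scaled so that $\omega(0)=1$. Comparing coefficients of degree $d+1$ in Lagrange interpolation gives
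$$\sum_{t\in S}\omega(t)p(t)=0\quad\text{whenever }\deg p\le d.\tag3$$
Consecutive points have weights of opposite sign, so $\omega(1)<0$. Using
$$\prod_{i\in[d]\setminus\{j\}}|j^2-i^2|=\frac{(d-j)!\,(d+j)!}{2j^2},$$
we obtain
$$|\omega(gj^2)|=\frac{2(d!)^2}{(gj^2-1)(d-j)!\,(d+j)!}\le\frac4{gj^2}.$$
These values sum to less than $7/g$.

By (3) with $p=1$, the positive and negative parts of $\omega$ have equal mass, which is at least one. Let $\mu_0$ draw $t$ from the normalized positive part and then a uniform $t$-subset of $[m]$. Define $\mu_1$ in the same way from the negative part. Then $\mu_0(Z\ne\emptyset)\le7/g$ and $\mu_1(Z=\emptyset)=0$.

A uniform $t$-subset contains $a$ given elements and avoids $a'$ others with probability $(t)_a(m-t)_{a'}/(m)_{a+a'}$, where $(t)_a$ is the falling factorial. This is a polynomial in $t$ of degree $a+a'$, so (3) gives agreement on any $d$ coordinates. The same formula gives the time bound. □

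**Proof of Lemma 2.** Choose all symbols independently and uniformly. Fix a literal. With probability $1/4$, its pair is inactive and has a default value that violates it. A word therefore admits a fixed probe with probability at most $(3/4)^{5s}\le4^{-s}$.

Let $N_\Pi$ be the number of $x$ for which $W_x$ admits the probe $\Pi$, and let $\Phi=\sum_\Pi2^{sN_\Pi}$. There are at most $(8m)^d\le(4k)^{5s}$ probes, so
$$\mathrm E[\Phi]\le(4k)^{5s}(1+2^s4^{-s})^{2^s}\le e\,(4k)^{5s}.$$
Any outcome with $\Phi\le e(4k)^{5s}$ has $N_\Pi\le5\log(4k)+2$ for every $\Pi$.

To find such an outcome, fix the $2^sm$ symbols one at a time, always minimizing the conditional expectation of $\Phi$. That expectation equals
$$\sum_\Pi\prod_x\big(1+(2^s-1)p_{x,\Pi}\big),$$
where $p_{x,\Pi}$ is the conditional probability that $W_x$ admits $\Pi$. Each $p_{x,\Pi}$ is a product over $d$ cells, so the total time is $k^{O(s)}$. □

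**Proof of Lemma 3.** If $|U|\ge2$, then $\phi(\mathcal E)=0$. If $U=\emptyset$, then $3\phi(\mathcal E)=|V|/\lambda^4\le1/(2\lambda)$, while $3\mu(\mathcal E)\ge1$.

If $U=\{j\}$, then $3|\phi(\mathcal E)|=\lambda^{-4}$. A uniform line contains $j$ with probability $\lambda^{-3}$. There are $(\lambda^4-1)/(\lambda-1)\ge\lambda^3$ lines through $j$, and each point of $V$ lies on exactly one of them. So at least half of them avoid $V$, and $3\mu(\mathcal E)\ge\lambda^{-3}/2$. □

**Proof of Lemma 4.** Identify $J$ with $\mathbb F_{\lambda^2}\times\mathbb F_{\lambda^2}$ by any bijection, and let $\mathrm{Tr}$ be the trace from $\mathbb F_{\lambda^2}$ to $\mathbb F_2$. Define
$$h_{(a,b)}(x)=\mathrm{Tr}\Big(b\sum_{i=1}^rx_ia^{i-1}\Big).$$
For $x\ne0$, averaging over $b$ shows that $\mathrm E_j[(-1)^{h_j(x)}]$ is the probability that $a$ is a root of a nonzero polynomial of degree less than $r$. This is at most $r/\lambda^2\le1/(4\lambda)$.

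Let $K$ be the common kernel of the maps $h_j$, $j\in V$. Then
$$\frac1{2\lambda}<\frac{|V|}{\lambda^4}\le\Pr_j[h_j\text{ vanishes on }K]=\mathrm E_{x\in K}\,\mathrm E_j\big[(-1)^{h_j(x)}\big]\le\frac1{|K|}+\frac1{4\lambda}.$$
Hence $|K|<4\lambda$. The vectors attaining the prescribed values form either the empty set or a coset of $K$. □
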